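\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Belief oscillations over signed networks without a simple leading eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hopf theorem of Bizyaeva, Franci and Leonard for multi-topic belief dynamics is local and requires a simple pair of leading eigenvalues. For arbitrary signed graphs, we prove that oscillations of bounded period emerge when indecision loses stability if and only if some leading eigenvalue is not real. We then treat stability for a leading pair of any multiplicity that is generated by one simple or normal eigenvalue of each graph. When one explicit coefficient is negative, the emerging patterns are critical points of the $\ell^4$ norm on the unit sphere of the eigenspace. Each nondegenerate critical point gives a periodic orbit whose number of unstable directions is its Morse index. For normal graphs and a single sigmoidal saturation, this description covers all initial conditions, and a frequency-band condition gives periodic orbits on an explicit interval of attention that involves neither network size nor spectral gap. On a family of single-topic ring lattices, periodic orbits exist at every attention level above threshold.
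\end{abstract}

\section{Introduction}

A group that forms beliefs on related topics may settle on a decision, or it may cycle indefinitely. To predict such cycles in a social network, or to design them in a team of robots, one needs to know which networks produce them, which patterns are stable, and over what range of parameters they last.

Bizyaeva, Franci and Leonard \cite{source} studied these questions for a version of the saturated opinion dynamics of \cite{tac}. Their main theorem assumes that the leading eigenvalues at the neutral state are one simple complex pair. It gives a Hopf bifurcation as attention increases, a coefficient that decides stability, and the phases and amplitudes near onset. The oscillation results in the extended study \cite{journal}, and those of \cite{rhythm} for mixed-feedback networks, also rest on simple leading eigenvalues and hold near the bifurcation point.

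Structured networks, however, often have repeated eigenvalues. The linearization then allows a continuum of patterns and does not say which are selected. In large networks, moreover, many modes lose stability almost together, so a reduction to one pair describes only a short interval of attention.

Several general theories bear on this problem. Topological methods yield global branches at multiple eigenvalues \cite{AY,CMY,Fiedler,IV}. Crane \cite{Crane} recently used them to obtain antiperiodic solutions of multi-agent systems with memory, and examined their stability numerically. Local methods \cite{Kiel,GS} reduce a multiple Hopf bifurcation to amplitude equations that depend on the model or on its symmetry group; see \cite{Stewart} for rings and \cite{Sengul} for variational nonlinearities with $O(2)$ symmetry. We show that, under a spectral assumption that requires no graph symmetry, the amplitude equation of the belief model is gradient-like in every dimension.

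We make three contributions. 1) For arbitrary graphs we give a necessary and sufficient condition for the onset of oscillations of bounded period, together with a global branch. This part applies classical degree ideas. 2) For a leading pair of any multiplicity, generated by one simple or normal eigenvalue of each graph, we reduce pattern selection and stability to one coefficient, assumed nonzero, and one quartic function. This contains the simple case, where it corrects the coefficient in \cite{source}. 3) For normal graphs and a single sigmoidal saturation we obtain results that are not local: attraction from the whole state space, an explicit interval of attention under a frequency-band condition, and, for certain ring lattices, periodic orbits at all attention levels above threshold.

Sections~\ref{sec:prelim} and~\ref{sec:model} collect tools and state the model. Section~\ref{sec:main} contains the main theorems, Section~\ref{sec:graphs} the nonlocal results, and Section~\ref{sec:ex} examples. The longer proofs are in the appendices.

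\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\langle w,v\rangle=\overline w^Tv$, $\|\cdot\|$ for the Euclidean norm, and $\otimes$ for the Kronecker product. Scalar functions act on vectors entrywise; thus $|v|^2v$ has entries $|v_i|^2v_i$. An eigenvalue in the spectrum $\sigma(A)$ is \emph{leading} if its real part is maximal. It is \emph{normal} if it is semisimple and its spectral projection is orthogonal. All eigenvalues of a normal matrix are normal.

A compact connected manifold of critical points of a function is \emph{nondegenerate} if its tangent space is the kernel of the Hessian at each point. Its \emph{index} is the number of negative Hessian eigenvalues. A function is \emph{Morse--Bott} if its critical set is a finite disjoint union of such manifolds.

\subsection{Signed graphs}

A signed directed graph is described by an adjacency matrix $A$ with entries in $\{0,\pm1\}$ and zero diagonal. We call the graph \emph{normal} if $AA^T=A^TA$. Examples are undirected graphs, graphs with $A^T=-A$, and signed circulant graphs.

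\subsection{Invariant manifolds}

We use two standard results.

\emph{Reduction principle} \cite[Ch.~1, Theorem~2]{Carr}. Suppose the Jacobian at an equilibrium has no eigenvalue with positive real part, and the equilibrium is Lyapunov stable on a center manifold. Then it is Lyapunov stable, and every solution starting near it approaches a solution on the center manifold exponentially.

\emph{Persistence} \cite[Theorem~4.1]{HPS}. Let $\mathcal M$ be a compact normally hyperbolic invariant manifold of a $C^1$ diffeomorphism $\Phi_0$. Then $\mathcal M$ has a neighborhood $\mathcal N$ with the following property. For $\Phi$ sufficiently $C^1$-close to $\Phi_0$, the largest invariant set in $\mathcal N$ is a normally hyperbolic manifold, $C^1$-close to $\mathcal M$, with the same stable and unstable dimensions. Forward orbits that stay in $\mathcal N$ lie on a $C^1$ manifold whose codimension is the unstable dimension.

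\section{Belief formation model}\label{sec:model}

In the model of \cite{source}, $z_{ij}$ is the belief of agent $i\le N_a$ on topic $j\le N_o$. The communication graph and the belief system graph have adjacency matrices $A_a$ and $A_o$. Given gains $\alpha,\beta,\gamma,\delta\ge0$, put $P=\alpha I+\gamma A_a$ and $Q=\beta I+\delta A_a$. The dynamics are
\begin{multline*}
\dot z_{ij}=-dz_{ij}+uS_1\Big(\sum_kP_{ik}z_{kj}\Big)\\
+u\sum_{l\ne j}S_2\Big((A_o)_{jl}\sum_kQ_{ik}z_{kl}\Big),
\end{multline*}
with resistance $d>0$ and attention $u\ge0$. The saturations are smooth, bounded and odd, with $S_r'(0)=1$ and $S_r'''(0)\ne0$.

Since $S_2$ is odd, the factor $(A_o)_{jl}\in\{0,\pm1\}$ can be taken outside it. With $Z\in\R^N$, $N=N_aN_o$, we obtain
\begin{gather}
\dot Z=-dZ+uf(Z),\label{eq:model}\\
f(Z)=S_1((P\otimes I)Z)+(I\otimes A_o)S_2((Q\otimes I)Z).\label{eq:f}
\end{gather}
For a single topic, $A_o=0$. The Jacobian at the neutral state $Z=0$ is $-dI+uW$, where $W=P\otimes I+Q\otimes A_o$. As noted in \cite{source}, the eigenvalues of $W$ are the numbers
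\[
\alpha+\gamma\lambda+(\beta+\delta\lambda)\mu,\qquad \lambda\in\sigma(A_a),\ \mu\in\sigma(A_o),
\]
and $(\lambda,\mu)$ is said to \emph{generate} this eigenvalue. Let $K$ be their largest real part. Throughout we assume $K>0$, so that indecision loses stability at $u^*=d/K$.

\section{Indecision-breaking at multiple eigenvalues}\label{sec:main}

Let $T$ be a signed permutation matrix with $f(TZ)=Tf(Z)$ and $T^n=-I$. We take $T=-I$ and $n=1$ everywhere except in Proposition~\ref{prop:ring}. Let $X$ be the space of continuous $z:\R\to\R^N$ with $z(s+\pi/n)=Tz(s)$, with the supremum norm. Its elements are antiperiodic, $z(s+\pi)=-z(s)$, so they have only odd harmonics and are constant only if zero. The function $Z(t)=z(\omega t)$ solves \eqref{eq:model} when
\begin{equation}
\omega z'+dz=uf(z).\label{eq:per}
\end{equation}
Call $(0,u,\omega)$ a \emph{center} if $\omega z'+dz=uWz$ has a nonzero solution in $X$. For $T=-I$ this means $d+\ii k\omega\in u\,\sigma(W)$ for some odd $k\ge1$. Let $\mathcal S\subset X\times(0,\infty)^2$ consist of the centers and the solutions $(z,u,\omega)$ of \eqref{eq:per} with $z\ne0$.

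The next lemma is of the type developed in \cite{CMY,Fiedler,IV}. Appendix~A gives a direct proof that allows Jordan blocks, resonances and a singular Jacobian.

\begin{lemma}[Continuation]\label{lem:cont}
1) For every $R>0$, the part of $\mathcal S$ with $u\le R$ and $\omega\ge1/R$ is compact and contains finitely many centers.

2) If nonzero solutions in $\mathcal S$ tend to a center, then after division by their norms a subsequence converges in $C^1$ to a nonzero solution of the linearized equation there.

3) The connected component of a center in $\mathcal S$ is not compact.
\end{lemma}

We say that \emph{oscillations of bounded period emerge at $u^*$} if \eqref{eq:model} has nonconstant periodic solutions $Z_j$ at parameters $u_j\to u^*$, with bounded periods and $\sup_t\|Z_j(t)\|\to0$.

\begin{theorem}[Onset of oscillations]\label{thm:onset}
Consider \eqref{eq:model} with arbitrary signed graphs and $K>0$.

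1) Oscillations of bounded period emerge at $u^*$ if and only if some leading eigenvalue of $W$ is not real.

2) Let $\kappa$ be a leading eigenvalue with $\omega^*:=u^*\Im\kappa>0$. Then $u+1/\omega$ is unbounded on the component $\mathcal C_\kappa$ of $(0,u^*,\omega^*)$ in $\mathcal S$.

3) Suppose also that $K+\ii k\Im\kappa\notin\sigma(W)$ for $k=3,5,\dots$, as holds for the leading eigenvalue with largest imaginary part. Then the nonzero solutions near this center have minimal period $2\pi/\omega$ and the form $Z(t)=\Re(e^{\ii\omega t}v)+o(\|v\|)$ with $Wv=\kappa v$.
\end{theorem}

\begin{proof}
Statement 2) follows from parts 1) and 3) of Lemma~\ref{lem:cont}. Centers are isolated from one another, so this center is a limit of nonzero solutions. This gives sufficiency in 1). In 3), the linearized equation has only first-harmonic solutions, and part 2) of the lemma applies.

For necessity, replace the periods by multiples and pass to a subsequence so that they tend to some $t_*>0$. The functions $\dot Z_j/\sup\|\dot Z_j\|$ have mean zero and solve $\dot Y=(-dI+u_jDf(Z_j))Y$. A subsequence converges to a nonzero $t_*$-periodic solution of $\dot Y=(-dI+u^*W)Y$ with mean zero. Hence $K+2\pi\ii k/(u^*t_*)\in\sigma(W)$ for some integer $k\ne0$.
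\end{proof}

In particular, a single leading pair is not necessary for oscillations, although it is described that way in \cite[Section~V]{source}. Far along $\mathcal C_\kappa$, we do not claim that the period $2\pi/\omega$ is minimal.

Stability needs a further hypothesis, as Section~\ref{sec:deg} shows. The following one holds whenever the leading eigenvalues are a simple complex pair, and it places no bound on multiplicity.

\begin{assumption}\label{ass:pair}
The distinct leading eigenvalues of $W$ are $\kappa$ and $\overline\kappa$, with $\Im\kappa>0$. Exactly one pair of values $(\lambda,\mu)$ generates $\kappa$, and each of $\lambda,\mu$ is simple or normal.
\end{assumption}

Let $E=\ker(W-\kappa I)\subset\C^N$ and $m=\dim E$. If $\lambda$ is normal, put $\chi_a=1$. Otherwise put
\[
\chi_a=\frac{\langle w_a,|v_a|^2v_a\rangle}{\sum_i|(v_a)_i|^4},
\]
where $A_av_a=\lambda v_a$, $A_a^Tw_a=\overline\lambda w_a$ and $\|v_a\|=\langle w_a,v_a\rangle=1$. Define $\chi_o$ from $\mu$ in the same way. With $p=\alpha+\gamma\lambda$ and $q=\beta+\delta\lambda$, set $b=\Re c$, where
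\begin{equation}
c=\chi_a\chi_o\big(S_1'''(0)\,p|p|^2+S_2'''(0)\,\mu q|q|^2\big).\label{eq:c}
\end{equation}
A \emph{pattern} is a unit vector $v\in E$ up to a common phase, that is, a point of the projective space $\mathbb P(E)$. Patterns are selected by
\[
F:\mathbb P(E)\to\R,\qquad F(v)=\sum_{i,j}|v_{ij}|^4 .
\]
For $b\ne0$ define the amplitude $a_v>0$ by
\[
a_v^2=\frac{8K|u-u^*|}{u^*|b|F(v)} .
\]

\begin{theorem}[Pattern selection and stability]\label{thm:select}
Let $K>0$ and let Assumption~\ref{ass:pair} hold. If $b<0$, there is a neighborhood $\mathcal U$ of $0$ such that the following hold for $u$ close to $u^*$.

1) For $u\le u^*$, all trajectories from $\mathcal U$ tend to $0$. For $u>u^*$, a small periodic orbit exists, and the trajectories that tend to $0$ start in a null set. The limit sets of all other trajectories from $\mathcal U$ lie within $o(\sqrt{u-u^*})$ of
\[
\{a_v\Re(e^{\ii s}v):\ s\in\R,\ v\text{ a critical point of }F\}.
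\]

2) For $u>u^*$, each nondegenerate critical point $v$ of $F$, of index $j$, gives a hyperbolic periodic orbit
\begin{equation}
Z(t)=a_v\Re(e^{\ii\omega t}v)+o(a_v),\quad \omega=\omega^*+o(1),\label{eq:orbit}
\end{equation}
with exactly $j$ Floquet multipliers outside the unit circle. It is asymptotically stable if and only if $v$ is a local minimum.

3) If $F$ is Morse--Bott with isolated local minima, then for $u>u^*$ almost every trajectory from $\mathcal U$ converges to one of these stable orbits.

If $b>0$, the orbits \eqref{eq:orbit} exist for $u<u^*$ close to $u^*$ and have $2m-1-j\ge1$ multipliers outside the unit circle.
\end{theorem}

The proof is in Appendix~B. Since $F$ measures how concentrated a pattern is, the network selects the patterns that locally spread the oscillation most evenly over agents and topics. The function $F$ does not depend on the saturations. If $b<0$ and all critical points are nondegenerate, the Morse inequalities give at least $m$ periodic orbits, and at least one is stable.

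For $m=1$, the space $\mathbb P(E)$ is a point and we recover the stability, period and pattern conclusions of \cite{source}, with one correction. The coefficient printed there has an additional factor $|\mu|^2$ in the $S_2$ term. That factor would arise if $S_2$ acted after the sum over topics. It does not arise from \eqref{eq:f}.

\section{Graph properties that sustain oscillations}\label{sec:graphs}

We now give conditions under which the restrictions to small states and to $u$ near $u^*$ can be relaxed.

\begin{assumption}\label{ass:normal}
Both graphs are normal, and one of the following holds:

a) $N_o=1$, in which case put $S=S_1$ and $x=PZ$;

b) $(\alpha,\gamma)=\nu(\beta,\delta)$ and $S_1(\nu y)\equiv\nu S_2(y)$ for some $\nu\ge0$, in which case put $S=S_2$ and $x=(Q\otimes I)Z$.

In addition, $S$ is nondecreasing and $S(y)/y$ is strictly decreasing for $y>0$.
\end{assumption}

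The function $\tanh$ qualifies, and case b) includes $\alpha=\gamma=0$. In both cases $W$ is normal, $f(Z)=BS(x)$ for a constant matrix $B$, and
\begin{equation}
\dot x=-dx+uWS(x).\label{eq:x}
\end{equation}

\begin{proposition}[Global attraction]\label{prop:global}
Under Assumption~\ref{ass:normal}, all trajectories tend to $0$ when $u\le u^*$. If Assumption~\ref{ass:pair} also holds, then $b<0$ and Theorem~\ref{thm:select} holds with $\mathcal U=\R^N$.
\end{proposition}

\begin{proof}
We use the classical Lyapunov function $H=\sum_i\int_0^{x_i}S$ (see, e.g., \cite{Matsuoka}), which is positive definite and proper. Normality gives $\langle y,Wy\rangle\le K\|y\|^2$ for real $y$. So for $u\le u^*$ and $x\ne0$,
\[
\dot H\le-d\langle S(x),x-S(x)\rangle<0 .
\]
Hence $x\to0$, and then $Z\to0$.

Next, $S'''(0)<0$. Formula \eqref{eq:c} reduces to $S'''(0)|p|^2\kappa$ in case a) and to $S'''(0)|q|^2\kappa$ in case b). Here $\kappa=p$ and $\kappa=q(\nu+\mu)$, respectively, so $b<0$. Since $f$ is bounded, one closed ball absorbs all trajectories for all $u\le2u^*$. At $u=u^*$, each point of this ball reaches the interior of $\mathcal U$ in finite time. By compactness and continuous dependence, the same holds for $u$ near $u^*$. The exceptional initial conditions lie in countably many preimages of a null set under flow maps.
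\end{proof}

The branch $\mathcal C_\kappa$ could fail to reach a given $u$ because its period diverges. We prevent this by finding a frequency that it cannot cross. Sector bounds and degree theory have long been combined in the study of feedback loops \cite{MB,BKR}, and excluded periods are a known tool in global Hopf bifurcation \cite{Wu}. Here they give a condition in closed form.

\begin{proposition}[An explicit interval of attention]\label{prop:window}
Let Assumption~\ref{ass:normal} hold, let $\bar u>u^*$, and put $L=\max_i\sum_k|W_{ik}|$. Suppose that $\theta_1\le|\arg\kappa|\le\theta_2$ for every $\kappa\in\sigma(W)$ with $\Re\kappa\ge d/\bar u$. Let $0<\psi<\min(\theta_1,\pi/2-\theta_2)$, and put
\[
\omega_-=d\tan(\theta_1-\psi),\qquad\omega_+=d\tan(\theta_2+\psi).
\]
If $\omega_+\le3\omega_-$ and
\begin{equation}
\Big(\frac{\bar uL}{d}-1\Big)\Big(\frac{\bar u}{u^*}-1\Big)<\sin^2\psi,\label{eq:window}
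\end{equation}
then for every $u\in(u^*,\bar u]$ the origin is the only equilibrium, and there is a periodic orbit of minimal period $2\pi/\omega$ with $\omega_-<\omega<\omega_+$.
\end{proposition}

\begin{proof}
\emph{Excluded frequencies.} Consider a nonzero $2\pi/\omega$-periodic solution, possibly constant, with $0<u\le\bar u$. Then $x\not\equiv0$. Put $y=(u/d)S(x)$ and $K_0=d/\bar u$, so that $K_0<K\le L$. If $\rho=\max_{i,t}|x_i(t)|$, then \eqref{eq:x} gives $\rho\le L(u/d)S(\rho)$. Since $S(y)/y$ decreases, $K_0\le x_i/y_i\le L$ wherever $x_i\ne0$. Therefore
\begin{equation}
\|x-K_0y\|^2\le(L-K_0)\langle y,x-K_0y\rangle.\label{eq:sector}
\end{equation}
Expand $y$ in the harmonics $e^{\ii k\omega t}$ and an orthonormal eigenbasis of $W$, with coefficients $y_{k\kappa}$. The coefficients of $x$ are $g_{k\kappa}y_{k\kappa}$, where $g_{k\kappa}=\kappa/(1+\ii k\omega/d)$. Because $\langle y,\dot x\rangle=(u/d)\dot H$ has mean zero,
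\begin{equation}
\operatorname{mean}\langle y,x\rangle=\sum\Re\kappa\,|y_{k\kappa}|^2.\label{eq:popov}
\end{equation}
Averaging \eqref{eq:sector} now gives
\[
\sum\big[|g_{k\kappa}-K_0|^2-(L-K_0)(\Re\kappa-K_0)\big]|y_{k\kappa}|^2\le0 .
\]
The bracket is positive if $\Re\kappa<K_0$. If $\Re\kappa\ge K_0$ and $|k|\omega\notin(\omega_-,\omega_+)$, then $|\arg g_{k\kappa}|\ge\psi$. Thus $|g_{k\kappa}-K_0|\ge K_0\sin\psi$, and the bracket is positive by \eqref{eq:window}.

So $y$ has a harmonic with $|k|\omega\in(\omega_-,\omega_+)$. This excludes nonzero equilibria. As $3\omega_-\ge\omega_+$, it also excludes nonzero antiperiodic solutions with $\omega=\omega_-$ or $\omega\ge\omega_+$. Centers with $u\le\bar u$ avoid these frequencies too, since they satisfy $k\omega=d\tan\arg\kappa\in(\omega_-,\omega_+)$ with $k$ odd.

\emph{No center is approached from below.} Suppose that nonzero solutions with $u<u_1$ tend to a center with parameter $u_1$. Put $e=x-S(x)=x-(d/u)y$. Then $\|e\|^2\le o(1)\langle y,e\rangle$ uniformly in time, and by \eqref{eq:popov},
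\[
\operatorname{mean}\langle y,e\rangle=\sum(\Re\kappa-d/u)|y_{k\kappa}|^2 .
\]
A positive term requires $\Re\kappa>d/u_1$. The number $g_{k\kappa}$ lies on the circle with diameter $[0,\kappa]$, whose only real points are $0$ and $\Re\kappa$. So for these terms $|g_{k\kappa}-d/u|$ is bounded away from zero as $u\to u_1$. Hence $\operatorname{mean}\langle y,e\rangle\le C\operatorname{mean}\|e\|^2$ with $C$ constant. The two bounds force $e\equiv0$, so $x\equiv0$, a contradiction.

\emph{Existence.} Suppose that for some $u_1\in(u^*,\bar u]$ there is no nonzero solution in $\mathcal S$ with $u=u_1$ and $\omega>\omega_-$. By the two previous steps and Lemma~\ref{lem:cont}, the open subset $\{u<u_1,\ \omega>\omega_-\}$ of $\mathcal S$ is also closed and compact. It contains the center $(0,u^*,\omega^*)$ of a leading eigenvalue, contrary to part 3) of that lemma.

Finally, a solution with a smaller minimal period would be antiperiodic with frequency $k\omega>\omega_+$ for some odd $k\ge3$. This was excluded above.
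\end{proof}

On the following graphs the branch reaches every level of attention. Agents sit on a ring and follow their next $r$ neighbors, and links that cross one fixed cut are antagonistic.

\begin{proposition}[Graphs that oscillate for all $u>u^*$]\label{prop:ring}
Let $N_o=1$, $0\le\alpha\le\gamma$ and $\gamma>0$, and let $S_1$ be increasing and real analytic. Let
\[
A_a=T+\dots+T^r,\qquad TZ=(z_2,\dots,z_N,-z_1),
\]
with $1\le r<N/2$. Then for every $u>u^*$, system \eqref{eq:model} has a traveling wave $z_i(t)=\phi(\omega t+i\pi/N)$, where $\omega>0$ and $\phi$ is antiperiodic with exactly two zeros in $[0,2\pi)$.
\end{proposition}

For $r=1$ this is a monotone cyclic feedback system, to which the Poincar\'e--Bendixson theorem of \cite{MPS} applies. That theorem does not cover $r\ge2$. Appendix~C instead shows that a nodal property is preserved along the branch, following the strategy of \cite{Rab}. Propositions~\ref{prop:window} and~\ref{prop:ring} make no claim about stability away from onset.

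\section{Examples}\label{sec:ex}

Throughout, $d=1$ and $S_1=\tanh$.

\subsection{Single topic: three coexisting waves}

Let $(A_aZ)_i=-(z_{i+3}+z_{i+5}+z_{i+6})$, with indices modulo $7$, and let $\gamma>0$. The eigenvalues of $A_a$ are $-3$ and the triple pair $(1\pm\ii\sqrt7)/2$, so the theorem of \cite{source} does not apply. The space $E$ is spanned by the unit Fourier vectors with wave numbers $1,2,4$. The six differences of these numbers are distinct modulo $7$. In the corresponding coordinates,
\[
7F=2-|\xi_1|^4-|\xi_2|^4-|\xi_4|^4 .
\]
The critical set consists of the points whose nonzero coordinates have equal modulus. It is made up of three minima, three circles of index $1$, and a torus of index $2$, all nondegenerate. By Theorem~\ref{thm:select} and Proposition~\ref{prop:global}, just above $u^*$ there are exactly three asymptotically stable periodic orbits, and together they attract almost all of $\R^7$.

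\subsection{Multiple topics}

Keep this graph and take three topics, with $-A_o$ a cyclic permutation matrix. Use the choices $\alpha=\gamma=0.1$, $\beta=\delta=0.25$ and $S_2(y)=\frac12\tanh2y$ of \cite{source}. Then $\kappa\approx0.624+0.027\ii$ is triple and is generated only by $\lambda=(1-\ii\sqrt7)/2$ and $\mu=e^{\ii\pi/3}$. We find $u^*\approx1.60$ and $b\approx-0.96$, and $F$ is one third of the previous function. Just above $u^*$, three stable orbits again attract almost all small initial beliefs.

\subsection{Degenerate spectra}\label{sec:deg}

Take one topic, $\alpha=\sqrt3\gamma>0$, and
\[
A_a=\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}.
\]
Since $A_a^2=-3I$, all four eigenvalues of $W$ are leading, with arguments $\pm\pi/4$. Proposition~\ref{prop:window}, with $\psi=\pi/12$ and $L/K=1+\sqrt3$, gives a periodic orbit for every $u\in(u^*,1.035u^*]$.

Now add a separate component of two agents with adjacency matrix $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The two components have the same threshold, and their frequencies have ratio $\sqrt3$. Apply the necessity argument of Theorem~\ref{thm:onset} to each. It shows that a small orbit of bounded period near $u^*$ is constant, hence zero, on one component. Such orbits require $u>u^*$ by Proposition~\ref{prop:global}, so all of them are unstable. Thus stability cannot be added to Theorem~\ref{thm:onset}, even for normal graphs.

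\subsection{Large networks}

Take one topic, $\alpha=0$, $\gamma=1$, and $(A_aZ)_i=z_{i+1}-z_{i+2}$ with indices modulo $N\ge61$. The eigenvalues are $\kappa=e^{\ii\varphi}-e^{2\ii\varphi}$ with $\varphi\in(2\pi/N)\mathbb Z$, and
\[
\Re\kappa=\tfrac98-2(\cos\varphi-\tfrac14)^2 .
\]
Hence $K>1.12$, and $\Re\kappa\ge1.12$ implies $0.32\le|\arg\kappa|\le0.49$. Proposition~\ref{prop:window} applies with $L=2$, $\bar u=1/1.12$ and $\psi=0.06$. As $N\to\infty$ we have $u^*\to8/9$, so the length of the interval stays bounded away from zero, while the number of unstable modes at $\bar u$ grows in proportion to $N$.

\section*{Appendix A: proof of Lemma~\ref{lem:cont}}

1), 2) A periodic solution satisfies $\|z(s)\|\le u\sup\|f\|/d$. Choose $\ell$ with $\|f(Z)\|\le\ell\|Z\|$. Parseval's identity gives $\sqrt{d^2+\omega^2}\le u\ell$ on $\mathcal S$. So the parameters in 1) lie in a compact subset of $(0,\infty)^2$, which contains finitely many centers. There \eqref{eq:per} bounds $z'$ by a constant times the norm of $z$. Apply the Arzel\`a--Ascoli theorem to $z$ and, if $z\to0$, to its normalization. Convergence in $C^1$ follows from the equation, and both statements result.

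3) Suppose the component is compact. A compact component of a locally compact metric space lies in a compact open subset, say $\mathcal K\subset\mathcal S$. This set is invariant under time shifts, because their orbits are connected. Choose a compact rectangle $\mathcal R\subset(0,\infty)^2$ whose interior contains the parameters of $\mathcal K$.

\emph{Finite-dimensional reduction.} Multiply $f$ by a radial cutoff outside a large ball. This makes it globally Lipschitz and, by the bound above, leaves the solutions over $\mathcal R$ unchanged. On harmonics $|k|>k_0$, the inverse of $\omega\partial_s+d$ has norm $O(1/k_0)$ in $L^2$. For large $k_0$, the contraction principle therefore determines these harmonics from $(u,\omega)$ and the vector $\xi\in\C^M$ of Fourier coefficients with $1\le k\le k_0$. The solution is continuous and shift-equivariant. It is $O(\|\xi\|)$ in $L^2$, and hence in $H^1$ by its equation.

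As $W$ preserves harmonics, the remaining equations are
\[
g(\xi,u,\omega)=\Lambda(u,\omega)\xi+o(\|\xi\|)=0,
\]
uniformly over $\mathcal R$. In a Schur basis for $W$ on each harmonic of $X$, the matrix $\Lambda$ is triangular, with diagonal entries
\[
\ell_j=d+\ii k_j\omega-u\kappa_j,\qquad k_j\ge1,\ \kappa_j\in\sigma(W).
\]
A time shift by $s$ multiplies $\xi_j$ and $g_j$ by $e^{\ii k_js}$. For large $k_0$, the centers over $\mathcal R$ are exactly the zeros of $\det\Lambda$.

\emph{Index count.} Substitute $\xi_j=\zeta_j^{k_j}$, so that shifts act freely by $\zeta\mapsto e^{\ii s}\zeta$ for $\zeta\neq0$. On $\|\zeta\|=\rho$, the map $g$ defines a section of a complex vector bundle of rank $M$ over $\C\mathbb P^{M-1}\times\operatorname{int}\mathcal R$, an oriented manifold of real dimension $2M$. As $\rho$ ranges over a compact subinterval of $(0,\infty)$, the zeros coming from $\mathcal K$ form a compact open subset of the zero set. Their total Brouwer index is therefore independent of $\rho$. It is zero, since there are no such zeros for large $\rho$.

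Take small disjoint parameter discs around the centers in $\mathcal K$. For small $\rho$, the zeros from $\mathcal K$ are exactly the zeros over these discs. The matrix $\Lambda$ is invertible on their boundaries. We may thus deform $g$ to $\Lambda\xi$, remove the off-diagonal entries, and add small constants to the $\ell_j$ so that no two vanish at the same point.

Each $\ell_j$ that vanished at one of these centers is a real affine map of $(u,\omega)$ with determinant $-k_j\Re\kappa_j<0$. It contributes one zero, at the $j$th coordinate point of $\C\mathbb P^{M-1}$, with index $-\prod_{i\ne j}k_i$. There are no other zeros. The total index is negative, a contradiction. \hfill$\square$

\section*{Appendix B: proof of Theorem~\ref{thm:select}}

\emph{Step 1: the amplitude equation.} The space $\C^N$ is the direct sum of tensor products of generalized eigenspaces of $A_a$ and $A_o$, and $W$ has a single eigenvalue on each summand. By Assumption~\ref{ass:pair}, $\kappa$ is therefore semisimple, $E=E_a\otimes E_o$ is the product of the eigenspaces of $\lambda$ and $\mu$, and the spectral projection onto $E$ is $\Pi=\Pi_a\otimes\Pi_o$. Let $\Pi^\perp$ be the orthogonal projection onto $E$. Then
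\begin{equation}
\Pi(|v|^2v)=\chi_a\chi_o\,\Pi^\perp(|v|^2v),\qquad v\in E.\label{eq:proj}
\end{equation}
If both eigenvalues are normal, this holds because $\Pi=\Pi^\perp$. Otherwise one eigenspace is a line, so $v$ and $|v|^2v$ are product vectors, and \eqref{eq:proj} follows factor by factor from the definition of $\chi_a,\chi_o$.

Put $\varepsilon=u-u^*$, append $\dot\varepsilon=0$, and choose a sufficiently smooth center manifold invariant under $Z\mapsto-Z$. In the coordinate $v=\Pi Z$, tangency and oddness give
\[
Z=v+\overline v+O(\|v\|^3+|\varepsilon|\|v\|),
\]
and
\[
\dot v=(\ii\omega^*+\varepsilon\kappa)v+u\Pi(f(Z)-WZ).
\]
The cubic part of $f(v+\overline v)$ is
\[
\tfrac16S_1'''(0)(pv+\overline{pv})^3+\tfrac16S_2'''(0)(I\otimes A_o)(qv+\overline{qv})^3 .
\]
Since $\omega^*\ne0$, a cubic near-identity change of $v$ removes all cubic terms except those of degree two in $v$ and one in $\overline v$. Using $\Pi(I\otimes A_o)=\mu\Pi$ and \eqref{eq:proj}, we obtain
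\begin{multline}
\dot v=(\ii\omega^*+\varepsilon\kappa)v+\tfrac12u^*c\,\Pi^\perp(|v|^2v)\\
+O(\|v\|^5+|\varepsilon|\|v\|^3),\label{eq:nf}
\end{multline}
with the corresponding bound on the $v$-derivative of the remainder.

Let $b<0$. For small $v$ and $\varepsilon$, and some $c_0>0$,
\begin{equation}
\tfrac12\tfrac{d}{dt}\|v\|^2\le\varepsilon K\|v\|^2-c_0\|v\|^4.\label{eq:trap}
\end{equation}
So the origin of the extended reduced system is Lyapunov stable. The reduction principle gives a fixed neighborhood $\mathcal U$ whose trajectories approach small solutions of \eqref{eq:nf}. By \eqref{eq:trap}, these tend to zero if $\varepsilon\le0$ and are ultimately $O(\sqrt\varepsilon)$ if $\varepsilon>0$.

The connected, locally compact set $\mathcal C_\kappa$ contains arbitrarily small nontrivial continua through its center. Their nonzero solutions must have $u>u^*$. Hence a small periodic orbit exists for each $u>u^*$ close to $u^*$.

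\emph{Step 2: a Lyapunov function.} Put $\eta=\varepsilon K>0$, $\tau=\Im c/b$ and $v=\sqrt{-2\eta/(u^*b)}\,\xi$. On $E$, with the inner product $\Re\langle\cdot,\cdot\rangle$, define
\[
V(\xi)=\tfrac14\sum_{i,j}|\xi_{ij}|^4-\tfrac12\|\xi\|^2 .
\]
Then $\nabla V=\Pi^\perp(|\xi|^2\xi)-\xi$, and \eqref{eq:nf} becomes
\begin{equation}
\dot\xi=\ii\omega_\eta\xi-\eta(1+\ii\tau)\nabla V(\xi)+O(\eta^2),\label{eq:scaled}
\end{equation}
in $C^1$ on bounded sets, where $\omega_\eta=\omega^*+\eta(\Im\kappa/K-\tau)$. The same structure is known for the complex Ginzburg--Landau equation with equal dispersion coefficients \cite{AK}.

Let $t_\eta$ be a multiple of $2\pi/\omega_\eta$ nearest to $1/|\eta|$, and let $\Phi_\eta$ be the time-$t_\eta$ map of \eqref{eq:scaled}. Substitute $\xi=e^{\ii\omega_\eta t}\zeta$ and use the slow time $\eta t$. By Gronwall's inequality, $\Phi_\eta$ converges in $C^1$ on bounded sets to the time-one map $\Phi_0$ of
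\begin{equation}
\zeta'=-(1+\ii\tau)\nabla V(\zeta).\label{eq:limit}
\end{equation}
Along \eqref{eq:limit} we have $V'=-\|\nabla V\|^2$.

For unit $v$, $V(\rho v)=\rho^4F(v)/4-\rho^2/2$. So the nonzero critical points of $V$ are $e^{\ii s}v/\sqrt{F(v)}$ with $v$ critical for $F$. In the original variables this gives the amplitude $a_v$. At such a point, the radial second derivative is $2$, the mixed derivatives vanish, and the spherical Hessian is a positive multiple of that of $F$. A nondegenerate critical manifold of $F$ thus lifts to one of $V$ with the same index and one more dimension.

\emph{Step 3: limit sets.} Fix a compact sublevel set of $V$ whose interior contains the critical set and an absorbing ball from \eqref{eq:trap}. Let $\mathcal N$ be any open neighborhood of the critical set. Outside $\mathcal N$, the map $\Phi_0$ lowers $V$ by at least $4\sigma$ for some $\sigma>0$. The polynomial $V$ has finitely many critical values. Shrink $\sigma$ so that the closed intervals of radius $\sigma$ around them are disjoint and lie below the chosen level.

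By compactness, three facts hold for small $\eta$:
\begin{itemize}
\item the chosen sublevel set, and those at the endpoints of the intervals, are forward invariant under $\Phi_\eta$;
\item at levels outside the intervals, $\Phi_\eta$ lowers $V$ by at least a fixed positive amount;
\item outside $\mathcal N$, it lowers $V$ by at least $3\sigma$.
\end{itemize}
By the first two, $V$ eventually stays in one interval along each orbit. By the third, the orbit then stays in $\mathcal N$.

This applies to every starting point on a trajectory of \eqref{eq:scaled}, so the limit set of that trajectory lies in $\overline{\mathcal N}$. Being connected, it lies near one component of the critical set. The norm of a nonzero solution increases in a fixed neighborhood of $\xi=0$, so only the zero solution stays near that component. The corresponding trajectories of \eqref{eq:model} lie on the stable manifold of $0$, which has codimension $2m$. As $\mathcal N$ was arbitrary, 1) follows.

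\emph{Step 4: stability.} Let $\mathcal M$ be the lift of a nondegenerate critical manifold of index $j$. The linearization of \eqref{eq:limit} at a point of $\mathcal M$ vanishes on the tangent space. On the normal space it induces
\[
B_\tau=-(I+\tau J)G,
\]
where $G$ is the invertible normal Hessian and $J$, the compression of multiplication by $\ii$, is skew-symmetric. Now
\[
GB_\tau+B_\tau^TG=-2G^2
\]
is negative definite. Hence $B_\tau$ has no eigenvalue on the imaginary axis, for any real $\tau$. Deforming $\tau$ to $0$ shows that exactly $j$ eigenvalues have positive real part. So $\mathcal M$ is a normally hyperbolic manifold of fixed points of $\Phi_0$, with $j$ unstable directions.

By persistence, $\Phi_\eta$ has a nearby manifold $\mathcal M_\eta$ that is the largest invariant set in a fixed neighborhood of $\mathcal M$. The flow of \eqref{eq:scaled} commutes with $\Phi_\eta$, so it preserves $\mathcal M_\eta$. Directions transverse to the center manifold contract at a rate bounded away from zero, while growth rates within it are $O(\eta)$. Thus $\mathcal M_\eta$ is also normally hyperbolic for \eqref{eq:model}, with $j$ unstable directions.

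If $\mathcal M$ lies over a point of $\mathbb P(E)$, then $\mathcal M_\eta$ is a circle on which the vector field is close to $\ii\omega^*\xi\ne0$. It is the periodic orbit \eqref{eq:orbit}, which proves 2).

If $F$ is Morse--Bott, Step 3 shows that each trajectory from $\mathcal U$ converges to $0$ or to some $\mathcal M_\eta$. For $j\ge1$, the points converging to $\mathcal M_\eta$ lie in countably many $C^1$ manifolds of codimension $j$, a null set. The critical manifolds of index $0$ consist of local minima and are points by hypothesis. This proves 3).

If $b>0$, take $\eta<0$. The scaling in Step 2 is again real and \eqref{eq:scaled} is unchanged, but $\Phi_\eta\to\Phi_0^{-1}$ near the critical set. Step 4 then gives $2m-1-j$ unstable directions, and $j\le2m-2$. \hfill$\square$

\section*{Appendix C: proof of Proposition~\ref{prop:ring}}

Write $S=S_1$ and $h=\pi/N$. We apply Lemma~\ref{lem:cont} with the given $T$ and $n=N$. Then $X$ consists of the functions $z_i(s)=\phi(s+ih)$ with $\phi$ antiperiodic. On harmonic $k$, the matrix $W$ acts as
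\[
\kappa_k=\alpha+\gamma\sum_{j=1}^re^{\ii jkh},\qquad k\text{ odd},
\]
and these numbers exhaust $\sigma(W)$.

Put $l=2r+1\le N$ and
\[
D(s)=1+2\sum_{j=1}^r\cos js=\frac{\sin(ls/2)}{\sin(s/2)} .
\]
This function strictly decreases on $[0,2\pi/l]$ and is at most $l/2$ on $[2\pi/l,\pi]$, while $D(h)\ge2l/\pi$. So the only leading eigenvalues are $\kappa_1$ and $\overline\kappa_1$, and $\kappa_1$ has positive real and imaginary parts. Let $\mathcal C$ be the component of the center $(0,u^*,u^*\Im\kappa_1)$. At this center, the linearized equation has only first-harmonic solutions.

Set $x(s)=\alpha\phi(s)+\gamma\sum_{j=1}^r\phi(s+jh)$. Equation \eqref{eq:per} reads $\omega\phi'+d\phi=uS(x)$, and it implies
\begin{equation}
\omega x'+dx-u\alpha S(x)=u\gamma\sum_{j=1}^rS(x(s+jh)).\label{eq:wave}
\end{equation}

\emph{Step 1: a nodal property.} We show that a nonzero solution with $x\ge0$ on $[0,\pi]$ has $x>0$ on $(0,\pi)$ and $x'(0)>0$.

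Antiperiodicity gives $x(0)=0$, and the zeros of $x$ are isolated by analyticity. The right side of \eqref{eq:wave} is positive on $[-h,\pi-rh]$, except at finitely many points. The left side has the form $\omega x'+a(s)x$ with $a$ continuous. An integrating factor shows that $x<0$ on $[-h,0)$ and $x>0$ on $(0,\pi-rh]$. It remains to exclude a zero $s\in(-rh,-h)$.

The function $e^{ds/\omega}\phi(s)$ strictly increases on $[0,\pi]$. So $\phi$ has exactly one zero $s_0$ there, is negative on $(s_0-\pi,s_0)$, and is positive on $(s_0,s_0+\pi)$. From $x(0)=0$ we get $0<s_0\le rh$. Since $2rh<\pi$, it follows that $\phi<0$ on $[-rh,s_0)$. A zero $s\in(-rh,-h)$ of $x$ therefore requires $s+rh\ge s_0$. But then
\begin{multline*}
x(s+h)-x(s)=\gamma\phi(s+(r+1)h)\\
-(\gamma-\alpha)\phi(s+h)-\alpha\phi(s)>0,
\end{multline*}
contrary to $x(s+h)\le0$. Finally, \eqref{eq:wave} gives $x'(0)>0$.

\emph{Step 2: preservation along $\mathcal C$.} Let $\mathcal P\subset\mathcal S$ consist of the center above and the nonzero solutions with $x\ge0$ on some interval of length $\pi$. Convergence in $\mathcal S$ implies convergence in $C^1$. So $\mathcal P$ is open at nonzero solutions by Step 1, and at the center by part 2) of Lemma~\ref{lem:cont}.

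It is also closed. The sign condition passes to nonzero limits. At a limiting center, it passes to the normalized limit, which must then have a nonzero first harmonic. This forces $d+\ii\omega=u\kappa_1$, so the center is the one above. Hence $\mathcal C\subset\mathcal P$.

\emph{Step 3: a bound on the period.} Suppose that $\omega\to0$ along a sequence in $\mathcal P$ with $u$ bounded. Recall from Appendix~A that $u$ is also bounded away from zero. Shift time so that $\rho=\max_t\|Z(t)\|$ is attained at $t=0$. A subsequence of $Z/\rho$ converges locally uniformly to a bounded nonzero solution of
\[
\dot Z=-dZ+u\widetilde S(PZ),\qquad u>0,
\]
where $\widetilde S$ is either the identity or $S(\rho_0\,\cdot)/\rho_0$ with $\rho_0>0$.

Before the limit, the entries of $PZ$ change sign only at times spaced $h/\omega\to\infty$ apart. Between two such times, some $T^jPZ$ has nonnegative entries. Passing to a further subsequence and applying a power of $T$, we may assume that the limit satisfies $x_i:=(PZ)_i\ge0$ for all $i$ on a half-line $(-\infty,t_0]$. There
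\[
z_i(t)=u\int_{-\infty}^te^{-d(t-t')}\widetilde S(x_i(t'))\,dt' .
\]
Thus $z_i\ge0$, and $x_i\ge x_k$ on the half-line implies $z_i\ge z_k$ on it.

We have $x_N=\alpha z_N-\gamma(z_1+\dots+z_r)\le\gamma z_N$. For $N-r\le i<N$,
\[
x_i-x_{i+1}=\alpha z_i+(\gamma-\alpha)z_{i+1}+\gamma z_{i+r+1-N}\ge0,
\]
and for $i<N-r$ we have $x_i\ge\gamma z_{i+1}$. Downward induction gives $x_i\ge x_N$ and $z_i\ge z_N$ for every $i$. Consequently
\[
0\le x_N\le\alpha z_N-\gamma z_1\le0 .
\]
So $x_N$, then $z_N$, and then $z_1,\dots,z_r$ vanish on the half-line. If $z_i$ vanishes there and $i\le N-r$, so does $x_i$, and hence so do $z_{i+1},\dots,z_{i+r}$. Therefore $Z\equiv0$, a contradiction.

By Lemma~\ref{lem:cont}, $u$ is unbounded on the connected set $\mathcal C$, which contains no other center. Every $u>u^*$ is thus attained by a nonzero solution in $\mathcal P$, and Step 1 gives the number of zeros of $\phi$. \hfill$\square$

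\end{document}
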